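# ONE BLOCK OR TWO: TIGHT CLIPPING FLOORS FOR SHARED SPARSE RELEASE IN CLIENT-LEVEL DIFFERENTIALLY PRIVATE FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In shared sparse release, clients report $L$ of $B$ fixed coordinate blocks and clip them after selection. FedEASE follows this design, but its convergence bound leaves the clipping error unevaluated. We determine, up to absolute constants, the worst-case gradient norm that this error leaves behind. We consider smooth objectives with gradient heterogeneity $\kappa$, stateless clients taking one local step, and clipping that saturates each block at norm at most $c$. For FedEASE with constant hyperparameters, the floor is $\min\{\kappa\sqrt{B/L},\kappa^2/c\}$. When blocks are clipped one at a time, the optimal floor over all server algorithms is $\min\{\kappa B^{1/4},\kappa^{4/3}c^{-1/3},\kappa^2/c\}$. When at least two blocks are clipped together, the optimal floor is $\min\{\kappa,\kappa^2/c\}$, the same as for dense clipping. A new allocation rule, driven only by released aggregates, removes the dependence on $B$. The lower bounds use convex losses and hold even without privacy noise. Those against arbitrary servers require a sufficiently large bound on the initial gap.

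## 1 INTRODUCTION

Federated learning usually enforces client-level differential privacy (DP) by clipping each update and perturbing the average (McMahan et al., 2018). More clients dilute the noise, but they do not remove the bias of clipping. We call the worst-case gradient norm that remains the *clipping floor*. For dense clipped gradient descent with radius $c$ and heterogeneity $\kappa$, the floor has order $\min\{\kappa,\kappa^2/c\}$ in every dimension (Koloskova et al., 2023).

Three common designs clip less than the full update. **Shared sparse release** selects a common support and clips the selected part (Hu et al., 2024). **Blockwise clipping** treats each layer or group separately (McMahan et al., 2018; He et al., 2023). **Sign voting** is the limit with scalar blocks and vanishing radius (Bernstein et al., 2018).

FedEASE (Anonymous, 2026) belongs to the first group. It chooses block probabilities from released history, divides the selected blocks by these probabilities, and clips them jointly. Its Theorem 5.3 contains a clipping term measured along the trajectory, which raises three questions. First, how large can the resulting error be? Second, could another server remove it? Third, can allocation from history improve a worst-case guarantee? Table 1 summarizes our answers.

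Table 1: Clipping floors in the model of Section 3. Each row has matching upper and lower bounds up to absolute constants, under the conditions in Section 5.

| Protocol | Floor |
|---|---|
| FedEASE | $\Phi_{\rm lin}=\min\{\kappa\sqrt{B/L},\ \kappa^2/c\}$ |
| Best server, $L=1$ | $\Phi_{\rm one}=\min\{\kappa B^{1/4},\ \kappa^{4/3}c^{-1/3},\ \kappa^2/c\}$ |
| Best server, $L\ge2$ | $\Phi_{\rm dense}=\min\{\kappa,\ \kappa^2/c\}$ |

Our contributions concern fixed blocks, stateless clients with one local step, and saturation at norm at most $c$:

- We determine the floor of FedEASE with constant hyperparameters. At equal noise energy, it is of order $\sqrt{B/L}$ times the dense floor. The lower bound is a convex example on which the objective diverges almost surely.
- We determine the optimal floor of blockwise clipping. For a large enough initial gap, the lower bound holds against every server and any number of rounds. Weighting blocks by client agreement attains it in the regime $c\le\kappa$.
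- We show that two jointly clipped blocks remove the dependence on $B$. When $L\ge\ln(eB/L)$, our allocation rule also has the privacy error of dense clipping with a small radius.

## 2 RELATED WORK

### 2.1 Clipping Bias

Chen et al. (2020b) and Zhang et al. (2022) analyze clipping bias in private and federated optimization. The closest work is Koloskova et al. (2023). They prove the dense floor for clipped stochastic gradient descent, and obtain lower bounds from biased fixed points. Our Lemma A.1(c) adapts their case analysis to unequal scales. Our sparse lower bounds can be polynomially larger than theirs, and two of our lower bounds do not restrict the update rule.

### 2.2 Sparse and Blockwise Private Release

Hu et al. (2024) and Zhu & Blaschko (2023) study sparsification before perturbation. Zhang & Xie (2026) give a one-step criterion for restricting coordinates, stated in terms of the clipped gradient. For sign methods, the descent inequality of Bernstein et al. (2018) leaves an error equal in order to the sum of coordinate standard deviations. This sum can be $\kappa\sqrt d$. Karimireddy et al. (2019) and Chen et al. (2020a) show that sign updates can fail to converge. Our result gives the best floor obtainable from vote counts, which is $\kappa d^{1/4}$ in Euclidean norm as $c\to0$.

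### 2.3 Adaptive Allocation

AdaCliP rescales coordinates using past noisy gradients, clips, and then undoes the scaling (Pichapati et al., 2019). We use this idea together with FedEASE's choice of supports from released history. Our feedback rule is a form of multiplicative weights (Arora et al., 2012). Acharya et al. (2021) show that adaptive gradient processing does not improve several minimax rates for convex optimization. Their models do not impose clipping.

## 3 PRELIMINARIES

### 3.1 Federated Learning

Let $F=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$, with initial point $w^0=0$. Coordinates form $B\le d$ fixed nonempty blocks of size at most $m=\lceil d/B\rceil$. A subscript $b$ selects a block, and $p=L/B$. Norms are Euclidean, and $\lesssim$ hides absolute constants.

**Assumption 3.1.** Each $F_i$ is $L_F$-smooth, $F(w^0)-\inf F\le\Delta$, and for some $\kappa>0$ and every $w$,

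$$\frac1N\sum_{i=1}^N\|\nabla F_i(w)-\nabla F(w)\|^2\le\kappa^2. \tag{1}$$

These are FedEASE's smoothness and additive heterogeneity conditions. An *instance* is a family of losses satisfying them. The server may know $\kappa$, $L_F$ and $\Delta$.

### 3.2 Release Model

Write $\mathrm{Clip}(z)=z/\max\{1,\|z\|\}$. In each round, the server uses past releases and its own randomness to choose a point $w$, a set $S$ of $L$ blocks, and scales $a_b>0$. A fresh uniform cohort of $K$ clients releases

$$y=\frac1K\sum_{i\in\text{cohort}}\mathrm{Clip}\big((a_b\nabla_bF_i(w))_{b\in S}\big)+\mathcal N(0,\nu^2I). \tag{2}$$

We extend $y$ by zeros outside $S$. A protocol has **range $c$** if $a_b\ge1/c$ always holds. A block of norm $c$ then suffices to saturate the clip. The output $\hat w$ may be any randomized function of the transcript.

Dependent rounding takes marginals $\pi\in(0,1]^B$ with sum $L$ and returns exactly $L$ blocks. It satisfies (Srinivasan, 2001)

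$$\Pr(b\in S)=\pi_b,\qquad \Pr(b,l\in S)\le\pi_b\pi_l\quad(b\ne l). \tag{3}$$

A *linear* protocol queries $w^t$, samples a support satisfying (3) given the history, and sets $w_b^{t+1}=w_b^t-\eta\gamma_by_b^t$. We distinguish two kinds.

- It is **balanced** if $\gamma_b=1$, $\max_b\pi_b\le3\min_b\pi_b$, and $a_b\in[1/c,9/c]$. Within these limits, marginals and scales may depend arbitrarily on history.
- It is **static** if the marginals, the scales $a_b\ge1/c$, and the gains $\gamma_b>0$ are arbitrary but constant in time.

FedEASE is balanced when it uses one local step of size $\eta_l$, with constant threshold $C$, noise level and server step. Its logits differ by at most one, so its marginals are within a factor $e$ of each other. Dividing its release by $C$ gives (2) with $a_b=\eta_l/(C\pi_b)$, and we may take $c=3pC/\eta_l$.

### 3.3 Client-Level Differential Privacy

Replacing one client changes the noiseless release by at most $2/K$. Hence $T$ rounds satisfy $\rho$-zero-concentrated DP (zCDP) with $\rho=2T/(K^2\nu^2)$ (Bun & Steinke, 2016). For fixed $\nu>0$, our protocols reach their floors in a number of rounds independent of $N$ and $K$. Any privacy target can therefore be met with enough clients.

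## 4 METHOD

### 4.1 Agreement Weighting

Suppose $L=1$ and $c\le\kappa$. With scale $1/c$, the mean release for block $b$ is $f_b=\mathbb E_i\,\mathrm{Clip}(\nabla_bF_i(w)/c)$. Its norm is near one only when almost all clients saturate in nearly the same direction. We favor such blocks by using the direction

$$u_b=\frac{\tau f_b}{\tau+1-\|f_b\|^2},\qquad \tau=\frac{\kappa^2}{\Phi_{\rm one}^2}. \tag{4}$$

The server estimates each $f_b$ by averaging releases at $w$ and projecting onto the unit ball. It then takes a step along the estimated $-u$.

### 4.2 Square Root Correction

Now suppose $L\ge2$, and fix $0<\lambda\le c$. We apply half of the inverse marginal correction before clipping and half after release:

$$a_b=\frac1{\lambda\sqrt{\pi_b}},\qquad Z_b=\frac{y_b}{\sqrt{\pi_b}},\qquad h=\mathbb E[Z\mid w,\pi]. \tag{5}$$

This protocol has range $c$. For every allocation, heterogeneity reduces the descent $\langle\nabla F,h\rangle$ by an error term of at most $\kappa$. The remaining difficulty is that a large gradient block may be selected too rarely.

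### 4.3 Dominance Feedback

An underselected large block occupies almost the whole clipped vector whenever it appears. Only one block in a support can do so. For $L\ge2$, such blocks therefore leave a constant fraction of the sampling budget available for reassignment.

**Algorithm 1 (one epoch at $w$).**

1. Set $\pi_b=p$, $J=\lceil10\ln(1/p)\rceil$, and $W=\lceil4\cdot10^7(1+m\nu^2)/p\rceil$.
2. Repeat $J$ times:
   - Average $W$ independent copies of $Z$, using (3) and (5), to obtain $\hat h$.
   - Flag the blocks in $\mathcal A=\{b:\|\hat h_b\|\ge0.9\sqrt{\pi_b}\}$.
   - Compute the following weights, omitting the last term if $\mathcal A$ is empty:
$$q_b=\frac{p+\pi_b}{20}+0.9L\,\frac{\pi_b\mathbf 1\{b\in\mathcal A\}}{\sum_{l\in\mathcal A}\pi_l}. \tag{6}$$
   - Set $\pi_b=\min\{1,q_b\}$. Raise entries, keeping them at most one, until they sum to $L$.
3. Average $\lceil20/p+d\nu^2\rceil$ fresh copies of $Z$ to obtain $U$. Return $w-\eta U$.

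The raising step is feasible because $\sum_bq_b\le L\le B$. With $\Lambda=\ln(eB/L)$, the number $M$ of rounds per epoch satisfies

$$M\lesssim\Lambda B/L+d\nu^2(1+\Lambda/L). \tag{7}$$

Both methods output a uniformly chosen iterate among those at which they took a step.

## 5 THEORETICAL ANALYSIS

Every hard instance below has two types of convex Lipschitz client losses. Their proportions are $1-1/n$ and $1/n$ for an integer $n$, and $N$ may be any multiple of $n$.

### 5.1 Floor of FedEASE

**Theorem 5.1 (Linear Updates).** *Let $1\le L\le B$.*

*(a) On every instance, a balanced protocol with range $c$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|\lesssim\Phi_{\rm lin}+\frac{\max\{1,c/\Phi_{\rm lin}\}}{p}\left(\frac{\Delta}{\eta T}+\eta L_F(1+d\nu^2)\right). \tag{8}$$

*(b) Every balanced or static protocol with range $c$ has an instance on which, almost surely,*

$$F(w^t)\to\infty\qquad\text{and}\qquad\liminf_t\|\nabla F(w^t)\|\gtrsim\Phi_{\rm lin}.$$

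*This holds for all $\eta>0$, $\nu\ge0$ and $K$.*

Consider uniform sparse release at scale $1/c$, rescaled to be unbiased before clipping. Its noise energy is $d\nu^2c^2/p$, which equals that of dense clipping at radius $c/\sqrt p$. Moreover, $\Phi_{\rm lin}(c)=p^{-1/2}\Phi_{\rm dense}(c/\sqrt p)$. Sparse release thus multiplies the floor by $\sqrt{B/L}$ at equal noise energy, for every radius. Appendix A.3 contains the proof.

### 5.2 Optimal Floor with One Block

**Theorem 5.2 (Blockwise Clipping).** *Let $L=1$.*

*(a) Some protocol with range $c$ achieves $\mathbb E\|\nabla F(\hat w)\|\lesssim\Phi_{\rm one}$ on every instance. Its number of rounds does not depend on $N$ or $K$.*

*(b) Suppose $L_F\Delta\ge\kappa^2\sqrt B\ln(eB)$. Every protocol with range $c$ has an instance on which $\|\nabla F(\hat w)\|\gtrsim\Phi_{\rm one}$ with probability at least $1/4$. This holds for any number of rounds, even with $\nu=0$ and $K=N$.*

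The lower bound remains valid if the server sees every separately clipped block of every client. It therefore also covers per-layer clipping without sparsification. Appendix A.4 contains the proof.

### 5.3 Optimal Floor with Two Blocks

**Theorem 5.3 (Joint Clipping).** *Let $2\le L\le B$ and $0<\lambda\le c$.*

*(a) With $T$ rounds and a suitable step size, Algorithm 1 satisfies, on every instance,*

$$\mathbb E\|\nabla F(\hat w)\|\lesssim\kappa+\lambda+\sqrt{L_F\Delta M/T}. \tag{9}$$

*With $K=N$, $\nu^2\ge B/d$ and $T=\lfloor\rho N^2\nu^2/2\rfloor$, it is $\rho$-zCDP and*

$$\mathbb E\|\nabla F(\hat w)\|\lesssim\kappa+\lambda+\frac{\sqrt{L_F\Delta\,d\,(1+\Lambda/L)}}{N\sqrt\rho}. \tag{10}$$

*(b) Some protocol with range $c$ achieves $\mathbb E\|\nabla F(\hat w)\|\lesssim\Phi_{\rm dense}$ on every instance. If $L_F\Delta\ge\kappa^2$, every protocol with range $c$ has an instance on which $\|\nabla F(\hat w)\|\gtrsim\Phi_{\rm dense}$ with probability at least $1/2$.*

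For $L=B$, Algorithm 1 is dense clipped gradient descent. Equation (10) retains the same order whenever $L\ge\Lambda$. Theorem 5.1(b) shows that square root correction alone does not achieve this floor in a static linear protocol. Appendix A.5 contains the proof.

### 5.4 Equilibria

**Proposition 5.4 (Equilibrium Bias).** *Fix any $L\ge1$, any $\lambda>0$, and any sampling rule satisfying (3). Use the scales in (5). If the expected release at $w$ is zero, then $\|\nabla F(w)\|\le51\kappa$.*

This includes FedEASE with uniform marginals. Its equilibria have dimension-free bias, so a fixed point example cannot reveal the factor $\sqrt{B/L}$. Appendix A.6 contains the proof.

## 6 CONCLUSION

At small range, the clipping floor has order $\kappa\sqrt{B/L}$ for FedEASE, $\kappa B^{1/4}$ for the best server with one block, and $\kappa$ for the best server with two. Released history can thus yield a polynomial worst-case improvement, which FedEASE's nearly uniform allocation does not obtain.

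The results depend on the release model. Client memory, rotation or clipping before selection, and unrestricted range fall outside it. The upper bounds use one local step. We do not determine the best nonlinear server when $L\ge2$ and all scales must be comparable. Our constants are large, so the results do not predict performance at the ratio $B/L\approx5$ used in FedEASE's main experiments.

## A THEORETICAL PROOFS

### A.1 Clipping and Descent Inequalities

Let $H_c(r)=\min\{r,r^2/c\}$. The ratio $H_c(r)/r$ is nondecreasing, $H_c(r)/r^2$ is nonincreasing, and $t\mapsto H_c(\sqrt t)$ is concave.

**Lemma A.1 (Clipping).** *Let $v$ be a random vector with mean $g$. Put $x=\|g\|$ and $\sigma^2=\mathbb E\|v-g\|^2$.*

*(a) For $f=\mathbb E\,\mathrm{Clip}(v/c)$ and $\delta=1-\|f\|^2$,*

$$\langle g,f\rangle\ge\max\{H_c(x)/2,\ c(1-\delta)\}-\sigma\min\{\sqrt\delta,\ \sigma/c\}.$$

*(b) For any vectors $z,z'$ with $\|z\|\ge2c$,*

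$$\langle z/\|z\|,\mathrm{Clip}(z'/c)\rangle\ge1-8\|z'-z\|^2/\|z\|^2.$$

*(c) There is an absolute constant $C_1$ such that, for every diagonal $D$ with entries in $[1/c,9/c]$,*

$$\langle g,\mathbb E\,\mathrm{Clip}(Dv)\rangle\ge H_c(x)/C_1-C_1\min\{\sigma,\sigma^2/c,\sigma^4/c^3\}.$$

*Proof.* (a) Set $\varphi=\mathrm{Clip}(v/c)$, so that $\langle v,\varphi\rangle=H_c(\|v\|)$. Then

$$\langle g,f\rangle=\mathbb EH_c(\|v\|)-\mathbb E\langle v-g,\varphi-f\rangle.$$

Clipping is 1-Lipschitz and maps into the unit ball. Hence $\mathbb E\|\varphi-f\|^2\le\min\{\delta,\sigma^2/c^2\}$, and Cauchy–Schwarz bounds the last term.

The first term is at least $c\,\mathbb E\|\varphi\|^2\ge c\|f\|^2$. The Huber function, equal to $r^2/(2c)$ for $r\le c$ and $r-c/2$ otherwise, is convex and lies between $H_c/2$ and $H_c$. Jensen's inequality therefore also bounds the first term below by $H_c(x)/2$.

(b) If $\|z'-z\|>\|z\|/2$, the right side is below $-1$. Otherwise $\|z'\|\ge c$, and the angle $\theta$ between $z$ and $z'$ is acute with $\sin\theta\le\|z'-z\|/\|z\|$. The left side is then $\cos\theta\ge1-\sin^2\theta$.

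(c) Put $r=\|v-g\|$. If $r\le x/18$, then $\langle g,Dv\rangle\ge x^2/(2c)$ and $\|Dv\|\le10x/c$. Thus $\langle g,\mathrm{Clip}(Dv)\rangle\ge H_c(x)/20$. If $r>x/18$, then

$$|\langle g,\mathrm{Clip}(Dv)\rangle|\le18r\min\{1,171r/c\}\le3078H_c(r),\qquad H_c(x)\le324H_c(r).$$

Combining these cases and using concavity gives

$$\langle g,\mathbb E\,\mathrm{Clip}(Dv)\rangle\ge H_c(x)/20-3100H_c(\sigma). \tag{11}$$

This proves the claim when $\sigma\ge10^{-4}c$. Suppose $\sigma<10^{-4}c$. If $x\ge c/18$, the right side of (11) is at least $H_c(x)/40$. If $x<c/18$, then $\|Dg\|\le1/2$, and

$$\|Dv-\mathrm{Clip}(Dv)\|\le(9r/c-1/2)_+\le41r^2/c^2.$$

The left side of (11) is then at least $x^2/c-41x\sigma^2/c^2\ge x^2/(2c)-841\sigma^4/c^3$. □

**Lemma A.2 (Descent).** *Suppose each step $w\leftarrow w-\eta U$ satisfies, conditionally on the past,*

$$\mathbb E\langle\nabla F(w),U\rangle\ge\mu(\|\nabla F(w)\|-\epsilon),\qquad\mathbb E\|U\|^2\le V,$$

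*where $\mu>0$. Over $R$ steps, the average expected gradient norm is at most*

$$\epsilon+\frac1\mu\left(\frac{\Delta}{\eta R}+\frac{\eta L_FV}{2}\right).$$

*Proof.* By smoothness, the expected change in $F$ is at most $-\eta\mu(\|\nabla F(w)\|-\epsilon)+\eta^2L_FV/2$. Sum over the steps and use the gap bound. □

From now on, at a fixed point $w$, let $v=\nabla F_i(w)$ for a uniform client $i$. Write $g=\mathbb Ev$ and $\sigma_b^2=\mathbb E\|v_b-g_b\|^2$, so that $\sum_b\sigma_b^2\le\kappa^2$. A client's *response* is its clipped vector in (2).

### A.2 A Scalar Instance

Set

$$n=\max\{3,\lceil16c^2/\kappa^2\rceil\},\qquad A=\frac{\kappa}{4\sqrt n},\qquad\ell=\frac{nA}{L_F}.$$

Then $A\gtrsim\Phi_{\rm dense}$ and $nA\ge c$. For a center $z\in\mathbb R$, let $\psi_z$ have derivative $\psi_z'(x)=A\,\mathrm{Clip}((x-z)/\ell)$. The losses depend on one coordinate $x$ of $w$:

$$F_{\rm maj}=-\frac{2An}{n-1}x,\qquad F_{\rm min}=n\big(\psi_z(x)+2Ax\big). \tag{12}$$

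Their proportions are $1-1/n$ and $1/n$, so $F=\psi_z$. Both are convex and $L_F$-smooth. Their mean squared derivative is at most $6A^2+9nA^2\le\kappa^2$, which implies (1).

Suppose the block containing $x$ is selected, at any scale at least $1/c$. The minority derivative is at least $nA\ge c$, so its response is $+1$. The majority derivative is constant, and its response is at most $-2/(n-1)$. We obtain two facts:

- No response depends on the center $z$.
- The mean response in coordinate $x$ is at most $-1/n$ whenever its block is selected.

### A.3 Proof of Theorem 5.1

**Upper bound.** Write $\Phi=\Phi_{\rm lin}$ and $\sigma_S^2=\sum_{b\in S}\sigma_b^2$. Condition on the history. Since $\pi_b\in[p/3,3p]$,

$$\mathbb EH_c(\|g_S\|)\overset{(1)}{\ge}\frac p3H_c(\|g\|),$$

$$\mathbb E\min\left\{\sigma_S,\frac{\sigma_S^2}c,\frac{\sigma_S^4}{c^3}\right\}\overset{(2)}{\le}3p\min\left\{\frac\kappa{\sqrt p},\frac{\kappa^2}c,\frac{\kappa^4}{c^3}\right\}=3pH_c(\Phi).$$

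Step (1) uses monotonicity of $H_c(r)/r^2$ and $\mathbb E\|g_S\|^2\ge p\|g\|^2/3$. Step (2) uses $\sigma_S\le\kappa$ and $\mathbb E\sigma_S^2\le3p\kappa^2$.

Monotonicity of $H_c(r)/r$ gives $H_c(r)\ge(r-\Phi)H_c(\Phi)/\Phi$ for all $r\ge0$. Applying Lemma A.1(c) on each support yields

$$\mathbb E\langle g,y\rangle\ge\frac{p\min\{1,\Phi/c\}}{3C_1}\Big(\|g\|-(1+9C_1^2)\Phi\Big).$$

Also $\mathbb E\|y\|^2\le1+d\nu^2$. Lemma A.2 proves (8).

**Lower bound.** We use a consequence of the martingale strong law. A real process tends to $+\infty$ almost surely if its increments have conditional means bounded below by a positive constant and uniformly bounded conditional second moments. Let

$$s=\min\{\lfloor B/(18L)\rfloor-1,\ \lfloor\kappa^2/(12c^2)\rfloor\}.$$

If $s<1$, then $B/L<36$ or $\kappa^2<12c^2$, so $\Phi_{\rm lin}\lesssim\Phi_{\rm dense}$. Use (12) with $z=0$. Coordinate $x$ has drift at least $\eta\gamma_b\pi_b/n$, where $b$ is its block. Hence $x\to\infty$, the objective diverges, and the derivative eventually equals $A$.

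Now suppose $s\ge1$. Choose a block labeled $0$ and a set $I$ of $s$ other blocks such that, in every round,

$$\pi_b\le3p\quad(b\in I\cup\{0\}),\qquad\gamma_l\pi_l\ge\gamma_0\pi_0/3\quad(l\in I). \tag{13}$$

Any choice works for a balanced protocol. For a static protocol, at least $2B/3$ blocks have $\pi_b\le3p$. Take $s+1$ of them and give label $0$ to the one with smallest $\gamma_b\pi_b$.

Fix one coordinate vector $e_b$ in each chosen block, and define

$$\alpha=\frac{\kappa}{\sqrt{12s}}\ge c,\qquad A=\frac{\alpha s}{24},\qquad e_I=\sum_{l\in I}e_l,\qquad u=Ae_0+\alpha e_I.$$

Let $F(w)=\psi(\langle u,w\rangle)$, where $\psi'(z)=\min\{1,(L_Fz/\|u\|^2)_+\}$. Three quarters of the clients have loss $F-2\alpha\langle e_I,w\rangle$. The rest have loss $F+6\alpha\langle e_I,w\rangle$. These losses are convex and $L_F$-smooth, with mean $F$ and gradient variance $12\alpha^2s=\kappa^2$. The point $w^0=0$ minimizes $F$.

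Along each $e_l$ with $l\in I$, the majority derivative is at most $-c$ and the minority derivative is at least $c$. If $l$ is the only member of $I\cup\{0\}$ in the support, the mean response along $e_l$ is therefore $-1/2$.

Given $l\in S$, another member appears with probability at most $3ps\le1/6$, by (3) and (13). In that event the response along $e_l$ is at most one. Thus

$$\mathbb E[\langle e_l,y\rangle\mid l\in S]\le-\frac56\cdot\frac12+\frac16=-\frac14.$$

Consequently, given the history,

$$\mathbb E\langle u,w^{t+1}-w^t\rangle\ge\eta\left(\frac\alpha4\sum_{l\in I}\gamma_l\pi_l-A\gamma_0\pi_0\right)\ge\eta\gamma_0\pi_0\frac{\alpha s}{24}.$$

This drift is bounded away from zero for both kinds of protocol. Hence $\langle u,w^t\rangle\to\infty$ almost surely. The objective diverges, and eventually

$$\|\nabla F(w^t)\|=\|u\|\ge A\gtrsim\kappa\sqrt s\gtrsim\Phi_{\rm lin}.\qquad\square$$

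### A.4 Proof of Theorem 5.2

**Upper bound.** If $c>\kappa$, then $\Phi_{\rm one}=\Phi_{\rm lin}=\kappa^2/c$. Apply Theorem 5.1(a) with uniform marginals, small $\eta$ and large $T$.

Let $c\le\kappa$ and $\Phi=\Phi_{\rm one}$. Then $\Phi=\min\{\kappa B^{1/4},\kappa^{4/3}c^{-1/3}\}$, $\tau\le1$, and $\tau\Phi\ge c$. Write $x_b=\|g_b\|$ and $\delta_b=1-\|f_b\|^2$. Replacing the maximum in Lemma A.1(a) by an average gives $\langle g_b,u_b\rangle\ge P_b-E_b$, where

$$P_b=\frac{\tau H_c(x_b)}{4(\tau+\delta_b)},\qquad E_b=\frac{\tau}{\tau+\delta_b}\left(\sigma_b\min\left\{\sqrt{\delta_b},\frac{\sigma_b}c\right\}-\frac{c(1-\delta_b)}2\right).$$

We bound $E_b$ in two ways. First, $\tau+\delta_b\ge2\sqrt{\tau\delta_b}$ gives $E_b\le\sigma_b\sqrt\tau/2$. Second, $E_b\le2\tau\sigma_b^2/c$. This is immediate for $\delta_b>1/2$. For $\delta_b\le1/2$, it follows from $\sigma_b\sqrt{\delta_b}-c/4\le\sigma_b^2\delta_b/c$. Summing gives

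$$\sum_bE_b\le\min\left\{\frac{\kappa^2\sqrt B}{2\Phi},\ \frac{2\kappa^4}{c\Phi^2}\right\}\le2\Phi. \tag{14}$$

To bound $\sum_bP_b$, suppose $\|g\|\ge\Phi$ and separate three kinds of block.

- If $x_b<2c$, then $P_b\ge\tau x_b^2/(16c)\ge x_b^2/(16\|g\|)$.
- If $x_b\ge2c$ and $x_b^2\ge\sigma_b^2/\tau$, Lemma A.1(b) gives $\delta_b\le16\sigma_b^2/x_b^2\le16\tau$. Hence $P_b\ge x_b/68\ge x_b^2/(68\|g\|)$.
- The remaining blocks satisfy $\sum x_b^2\le\kappa^2/\tau=\Phi^2$.

Therefore $\sum_bP_b\ge(\|g\|^2-\Phi^2)/(68\|g\|)\ge(\|g\|-\Phi)/68$. The last lower bound also holds when $\|g\|<\Phi$. Together with (14), it gives

$$\langle g,u\rangle\ge\|g\|/68-3\Phi.$$

On the unit ball, the map in (4) has norm at most one and Lipschitz constant at most $3/\tau$. Averaging $W$ releases per block gives an estimate $\hat u$ with

$$\mathbb E\|\hat u-u\|\le\frac3\tau\sqrt{\frac{B(1+m\nu^2)}W}.$$

Choose $W$ so that this is at most $1/136$. Then $\mathbb E\langle g,\hat u\rangle\ge\|g\|/136-3\Phi$ and $\|\hat u\|^2\le B$. Lemma A.2 proves (a) with $\lceil BL_F\Delta/\Phi^2\rceil$ steps.

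**Lower bound.** Let $s=\min\{B,\lfloor(\kappa/(4c))^{4/3}\rfloor\}$. If $s<2$, then $B=1$ or $\kappa<7c$, so $\Phi_{\rm one}\lesssim\Phi_{\rm dense}$. The scalar lower bound at the end of Appendix A.5 holds for every $L$ and proves this case.

Suppose $s\ge2$. Set

$$n=\lceil\sqrt s\rceil,\qquad A=\kappa s^{1/4}/4,\qquad\ell=A/L_F.$$

Then $A/s\ge c$ and $A\gtrsim\Phi_{\rm one}$. Let $x\in\mathbb R^s$ collect one coordinate of $w$ from each of $s$ blocks. We use the smoothed maximum (Nesterov, 2005)

$$\Psi(z)=\max_{q\ge0,\ \sum_jq_j=1}\Big(\langle q,z\rangle-\tfrac12\|q\|^2\Big).$$

Its gradient is the Euclidean projection onto the simplex. This projection is 1-Lipschitz, and it equals $e_j$ whenever $z_j\ge1+\max_{l\ne j}z_l$.

For a shift $\xi\in[0,\infty)^s$, define losses with proportions $1-1/n$ and $1/n$:

$$F_{\rm maj}=A\ell\,\Psi(x/\ell+\xi)+\frac As\sum_jx_j,\qquad F_{\rm min}=-\frac{2(n-1)A}s\sum_jx_j. \tag{15}$$

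Both are convex and $L_F$-smooth. With $q=\nabla\Psi(x/\ell+\xi)$,

$$\nabla F=(1-1/n)A\,(q-\mathbf 1/s). \tag{16}$$

The two client gradients differ by $Aq+(2n-1)(A/s)\mathbf 1$. Since $n/\sqrt s\in[1,2]$, their variance is at most

$$\frac{A^2}n\left(1+\frac{2n}{\sqrt s}\right)^2\le\frac{13A^2}{\sqrt s}\le\kappa^2.$$

The value $\Psi(z)+1/(2s)$ lies between the mean and the maximum of the entries of $z$. Thus $F$ is bounded below, and $F(0)-\inf F\le A\ell\max_j\xi_j$. By the hypothesis on $L_F\Delta$, every shift with $\max_j\xi_j\le\ln s+3$ gives a valid instance.

Every majority partial derivative in $x$ is at least $c$, and every minority partial derivative is at most $-c$. Each client's separately clipped block is therefore constant in $w$ and $\xi$. **The law of the transcript does not depend on the shift.**

Draw the entries of $\xi$ independently from the unit exponential distribution. The output coordinates $\hat x$ are independent of $\xi$. Put $z=\hat x/\ell+\xi$. As in the perturbed leader argument of Kalai & Vempala (2005), memorylessness gives

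$$\Pr\Big(z_j\ge1+\max_{l\ne j}z_l\Big)\ge e^{-1}\Pr\Big(z_j\ge\max_{l\ne j}z_l\Big).$$

Summing these disjoint events shows that $q$ is a vertex with probability at least $e^{-1}$. At a vertex, (16) has norm at least $A/(2\sqrt2)$.

The event $\max_j\xi_j>\ln s+3$ has probability at most $e^{-3}$. Since $e^{-1}-e^{-3}>1/4$, some fixed valid shift proves (b). □

### A.5 Proof of Theorem 5.3

Fix $w$ and use the correction (5). Call block $b$ *good* if $\|g_b\|\ge20\sigma_b$. Define

$$G^2=\lambda^2+\|g\|^2+\kappa^2,\qquad\Gamma=\sum_{b\text{ good}}\|g_b\|^2\ge\|g\|^2-400\kappa^2,\qquad\omega_b=\frac{\|g_b\|^2}{\pi_bG^2}.$$

A large load $\omega_b$ means that block $b$ is underselected.

**Lemma A.3 (Loads).** *For every $L\ge1$ and every sampling rule satisfying (3), the following hold.*

*(a) $\|h\|\le1$.*

*(b) If $b$ is good and $\omega_b\ge400$, then $\|h_b\|\ge0.96\sqrt{\pi_b}$.*

*(c) Let $\pi$ be random, with $\mathbb E\omega_b\le\Omega$ for every good $b$. Then*

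$$\mathbb E\langle g,h\rangle\ge\frac{\Gamma}{2G\sqrt{1+\Omega}}-H_\lambda(\kappa).$$

*Proof.* Put $\tilde v=(v_b/\sqrt{\pi_b})_{b\in S}$ and $\varphi=\mathrm{Clip}(\tilde v/\lambda)$. For fixed $\pi$, we have $h_b=\sqrt{\pi_b}\,\mathbb E[\varphi_b\mid b\in S]$. Jensen's inequality gives $\|h\|^2\le\mathbb E\|\varphi\|^2\le1$, which proves (a).

For (b), let $z$ equal $g_b/\sqrt{\pi_b}$ on block $b$ and zero elsewhere. Then $\|z\|\ge20G\ge2\lambda$. By (3),

$$\mathbb E[\|\tilde v-z\|^2\mid b\in S]\le\frac{\sigma_b^2}{\pi_b}+\sum_{l\ne b}\mathbb E\|v_l\|^2\le\frac{\|z\|^2}{400}+G^2\le\frac{\|z\|^2}{200}.$$

Lemma A.1(b) gives $\|\mathbb E[\varphi_b\mid b\in S]\|\ge0.96$.

For (c), set $X=\sum_{b\in S,\ b\text{ good}}\|g_b\|^2/\pi_b$. Equation (3) gives

$$\mathbb EX=\Gamma,\qquad\mathbb EX^2\le\Gamma^2+\Omega G^2\Gamma.$$

Given $\pi$ and $S$, let $\tilde g$ and $\tilde\sigma^2$ be the mean and total variance of $\tilde v$. Then $\|\tilde g\|^2\ge X$ and $\mathbb E\tilde\sigma^2\le\kappa^2$. Hence

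$$\begin{aligned}
\mathbb E\langle g,h\rangle=\mathbb E\langle\tilde g,\varphi\rangle
&\overset{(1)}{\ge}\tfrac12\mathbb EH_\lambda(\sqrt X)-H_\lambda(\kappa)\\
&\overset{(2)}{\ge}\tfrac12\mathbb E\frac X{\sqrt{\lambda^2+X}}-H_\lambda(\kappa)\\
&\overset{(3)}{\ge}\frac{\Gamma}{2\sqrt{\lambda^2+\Gamma+\Omega G^2}}-H_\lambda(\kappa).
\end{aligned}$$

Step (1) uses Lemma A.1(a) and concavity. Step (2) uses $H_\lambda(\sqrt X)=X/\max\{\lambda,\sqrt X\}$. Step (3) applies Jensen's inequality to $t\mapsto(\lambda^2+t)^{-1/2}$ under the law with density $X/\Gamma$; it is trivial if $\Gamma=0$. Finally, $\lambda^2+\Gamma\le G^2$. □

**Contraction of loads.** Consider one feedback stage, conditionally on its initial marginals. Primes denote updated values. Equation (6) always ensures

$$\pi_b'\ge\max\{p,\pi_b\}/20. \tag{17}$$

Call block $l$ *inaccurate* if $\|\hat h_l-h_l\|>0.05\sqrt{\pi_l}$. We have $\mathbb E\|Z_l\|^2\le1+m\nu^2$ and $\pi_l\ge p/20$. Chebyshev's inequality therefore bounds the probability of inaccuracy by

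$$\frac{8000(1+m\nu^2)}{pW}\le\frac1{5000}.$$

By Markov's inequality, the marginals of inaccurate blocks sum to more than $0.05L$ with probability at most $20/5000$.

An accurate flagged block has $\|h_l\|\ge0.85\sqrt{\pi_l}$. By Lemma A.3(a), the marginals of all such blocks sum to at most

$$0.85^{-2}\le0.7L.$$

This is the only use of $L\ge2$.

Fix a good block $b$ with $\omega_b\ge400$, and note that $\pi_b\le1/400$. With probability at least $1-21/5000$, this block is accurate and the total flagged mass is at most $0.75L$. Lemma A.3(b) then shows that $b$ is flagged. Equation (6) gives $\pi_b'\ge1.25\pi_b$.

On the complementary event, (17) gives $\omega_b'\le20\omega_b$. Thus $\mathbb E\omega_b'\le(0.8+0.084)\omega_b$. If instead $\omega_b<400$, then $\omega_b'\le8000$ by (17). In both cases,

$$\mathbb E[\omega_b'\mid\pi]\le0.9\,\omega_b+8000.$$

Initially $\omega_b\le1/p$. After $J$ stages, every good block has $\mathbb E\omega_b\le0.9^J/p+80000\le80001$.

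**Descent.** Lemma A.3(c) now gives $\mathbb E\langle g,U\rangle\ge\Gamma/(566G)-\kappa$. If $\|g\|\ge30(\kappa+\lambda)$, then $\Gamma\ge\frac59\|g\|^2$ and $G\le1.01\|g\|$. Otherwise we use $\Gamma\ge0$. In both cases,

$$\mathbb E\langle g,U\rangle\ge\|g\|/1200-2(\kappa+\lambda).$$

Since $\mathbb E\|Z\|^2\le20/p+d\nu^2$ and $\|h\|\le1$, the final average satisfies $\mathbb E\|U\|^2\le2$. Apply Lemma A.2 with $R=\lfloor T/M\rfloor$ and $\eta=\sqrt{\Delta/(L_FR)}$ to obtain (9). If $T<M$, return $w^0$, whose gradient norm is at most $\sqrt{2L_F\Delta}$.

For $\nu^2\ge B/d$, equation (7) becomes $M\lesssim d\nu^2(1+\Lambda/L)$. Substituting the stated $T$ proves (10) when $T\ge M$. When $T<M$, we have $\rho N^2\nu^2\le2M$, so the bound at $w^0$ implies (10). Section 3.3 gives the privacy guarantee. This proves (a).

**Optimal floor.** For $c\le\kappa$, use (9) with $\lambda=c$ and large $T$. For $c>\kappa$, use Theorem 5.1(a), since then $\Phi_{\rm lin}=\Phi_{\rm dense}$.

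For the lower bound, take any $L\ge1$ and use (12) with centers $z=\ell$ and $z=-\ell$. Both instances have initial gap $A\ell/2=\kappa^2/(32L_F)\le\Delta$. Their transcripts have the same law. Every output is at distance at least $\ell$ from one of the centers, where the corresponding derivative has magnitude $A$. One instance therefore has $\|\nabla F(\hat w)\|=A\gtrsim\Phi_{\rm dense}$ with probability at least $1/2$. □

### A.6 Proof of Proposition 5.4

A zero expected release means that $h=0$. By Lemma A.3(b), every good block has $\omega_b<400$. Lemma A.3(c) then gives $\Gamma\le41\,G\,H_\lambda(\kappa)$.

We have $G\le\lambda+\|g\|+\kappa$ and $H_\lambda(\kappa)=\min\{\kappa,\kappa^2/\lambda\}$. Therefore

$$\|g\|^2-400\kappa^2\le41\big(2\kappa^2+\kappa\|g\|\big).$$

Solving this quadratic inequality gives $\|g\|\le51\kappa$. □
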